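\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{tikz}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A robust measure of complexity\\ for tasks with many answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bronnikov and Tsakas (2025) call one task more complex than another if it is solved less accurately at every reward, and they characterize this order for tasks with two possible answers. We characterize it for any finite number $n$ of answers and any symmetric, continuous, strictly convex, uniformly posterior separable cost. For additively separable costs, which cover the whole binary case, the characterization consists of $n$ explicit bounds on the prior. With three or more answers, difficulty can substitute for ex ante uncertainty, and for separable or differentiable costs the order has no finite-dimensional vector representation. Finally, under Tsallis costs of index at most two, including the Shannon cost, $n-1$ rewards suffice to decide whether a weakly harder task is more complex than a given full-support task. For every larger index and every $n\geq4$, there are tasks for which no finite set of rewards suffices.
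\end{abstract}

\section{Introduction}

A natural way to find out how complex a task is for someone is to ask how likely she is to solve it. Her answer depends on how much attention she plans to pay, and therefore on the reward. \cite{BT2025} remove this dependence by declaring a task more complex than another only if expected accuracy is weakly lower at every reward. Their main theorem describes the resulting order when each task has two possible answers. The more complex task must be weakly more difficult, and its ex ante uncertainty must reach a threshold that is determined by the simpler task. In particular, two numerical indices represent the order.

Most tasks have more than two answers. Ex ante uncertainty is then no longer a number: a student may hesitate between two options of a multiple-choice question, or she may have a favourite and know nothing about the rest. Moreover, the set of answers that she takes seriously changes with the reward. In this paper we determine the complexity order in this setting.

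Our main result (Theorem \ref{T:main}) applies to any finite number $n$ of answers, to arbitrary priors, and to every uniformly posterior separable cost generated by a symmetric, continuous and strictly convex function. It reduces the order to a comparison of marginal costs along an explicit path of beliefs. When the cost is additively separable across answers, this comparison can be solved for the prior. A task is more complex than a non-trivial benchmark if and only if, for each $k$, the prior probability of its $k$ most likely answers lies below an explicit threshold. Every symmetric cost on two states is separable, so the theorem of \cite{BT2025} is the case $n=2$.

Two features of the binary order turn out to be special. First, with three or more answers the thresholds depend on the difficulty of both tasks, so that additional difficulty can make up for missing uncertainty. No finite list of indices captures this interaction: for every separable or differentiable cost, the order has no finite-dimensional vector representation (Theorem \ref{T:dimension}). Second, if two tasks differ in the number of answers that the agent considers possible, the more complex one can be strictly less difficult. Within the Tsallis family, this can happen exactly when the index is below one (Proposition \ref{P:difficulty}).

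We then ask how many rewards are needed to verify a comparison. Take a non-trivial benchmark with a full-support prior, and a Tsallis cost of index at most two, such as the Shannon or the quadratic cost. We give $n-1$ rewards that settle whether any weakly harder task is more complex than the benchmark, and we obtain the order in closed form (Theorem \ref{T:test}). The number $n-1$ cannot be lowered for the Shannon cost. The bound on the index cannot be raised when $n\geq4$.

Our work belongs to the literature on measuring complexity, which uses willingness to pay \citep{Oprea2020}, response times \citep{Goncalves2024} and reported confidence \citep{EnkeGraeber2023}, among other tools. The model and the definition of the order are those of \cite{BT2025}. More recently, \cite{Chambers2026} have compared several measures of choice difficulty, for binary choices with exogenous information. \cite{DewanNeligh2020} study accuracy as a function of the reward in order to estimate information costs.

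We also rely on information theory. The cheapest way to reach a given accuracy is known from sharp versions of Fano's inequality. It is due to \cite{Erokhin1958} and \cite{HoVerdu2010} for the Shannon entropy, and to \cite{Sakai2020}, who uses majorization, for general symmetric concave measures of uncertainty. In economics, the Shannon solution appears in the work of \cite{CDL2019} on consideration sets. Our Proposition \ref{P:accuracy} adapts these results, and we do not claim it as new. Our contribution is the analysis of the order across tasks. Vector representations of incomplete relations are studied by \cite{Ok2002}, and the obstruction that we construct is the standard example of \cite{DushnikMiller1941}.

Section \ref{S:measure} presents the model and the characterization. Section \ref{S:properties} studies the structure of the order. Section \ref{S:elicitation} turns to verification with finitely many rewards. The proofs are in the Appendix.

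\section{A measure of subjective complexity}\label{S:measure}

An agent has to guess a state in $\Theta=\{1,\dots,n\}$, where $n\geq2$. A wrong guess yields utility $0$ and a correct guess yields utility $v$. Without extrinsic payment, $v$ equals her intrinsic motivation $w\geq0$. As the payment grows, $v$ runs through $[w,\infty)$. We refer to $v$ as the reward.

Let $\Delta$ be the set of beliefs on $\Theta$. Given a prior $p$, a signal is a distribution $\pi$ over posteriors $q\in\Delta$ with mean $p$ \citep{KG2011}. Its accuracy is $\mathbb{E}_\pi(\max_iq_i)$. Attention has a uniformly posterior separable cost \citep{CDL2022}, so the agent solves
\begin{equation}\label{EQ:problem}
\max_\pi\ v\,\mathbb{E}_\pi\bigl(\max_iq_i\bigr)-\kappa\Bigl(\mathbb{E}_\pi\bigl(c(q)\bigr)-c(p)\Bigr),
\end{equation}
where $\kappa>0$ is the difficulty of the task.

Throughout the paper, $c:\Delta\to\mathbb{R}$ is continuous, strictly convex and symmetric, i.e., invariant under permutations of the states. We call it \emph{separable} if $c(q)=\sum_if(q_i)$ for a continuous and strictly convex $f:[0,1]\to\mathbb{R}$. We do not assume that $f$ is differentiable, and we write $f'_-$ and $f'_+$ for its one-sided derivatives. When $n=2$, every $c$ is separable, with $f(y)=c(y,1-y)/2$. The \emph{Tsallis cost} of index $\sigma>0$ is the separable cost with
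$$f(y)=\frac{y^\sigma-y}{\sigma-1}\quad\text{if }\sigma\neq1,\qquad f(y)=y\ln y\quad\text{if }\sigma=1.$$
It is the Shannon cost for $\sigma=1$ and the quadratic cost for $\sigma=2$.

By symmetry, we can take priors in $\Delta^\downarrow:=\{p\in\Delta:p_1\geq\dots\geq p_n\}$. A \emph{task} is a pair $(p,\kappa)\in\Delta^\downarrow\times(0,\infty)$. Zero probabilities are allowed, so tasks may have different numbers of possible answers. Capital letters denote partial sums, e.g., $P_k:=p_1+\dots+p_k$. The numbers $1-P_k$ describe ex ante uncertainty. For $p,p'\in\Delta^\downarrow$, we say that $p$ \emph{majorizes} $p'$ if $P_k\geq P'_k$ for all $k$.

For a target accuracy $\alpha\in[p_1,1]$, let $b_p(\alpha)$ be the unique $b\in[0,p_2]$ that solves $\sum_{i\geq2}\min\{p_i,b\}=1-\alpha$, and define
\begin{equation}\label{EQ:path}
q_p(\alpha):=\bigl(\alpha,\min\{p_2,b_p(\alpha)\},\dots,\min\{p_n,b_p(\alpha)\}\bigr),\qquad K_p(\alpha):=c\bigl(q_p(\alpha)\bigr).
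\end{equation}
The belief $q_p(\alpha)$ raises the probability of the leading answer to $\alpha$ by cutting its strongest rivals down to a common level. It does not depend on $c$. For $\alpha\in[p_1,1)$, let $m_p(\alpha)$ be the right derivative of $K_p$. By the next result, $\kappa m_p$ is the marginal cost of accuracy.

\begin{proposition}\label{P:accuracy}
For every task $(p,\kappa)$ and every $v\geq0$, the following hold:
\begin{itemize}
\item[(a)] $m_p$ is finite, nonnegative, strictly increasing and right-continuous. If $c$ is separable, then $m_p(\alpha)=f'_+(\alpha)-f'_-(b_p(\alpha))$.
\item[(b)] Problem \eqref{EQ:problem} has a solution, and all solutions have the same accuracy $F(v,p,\kappa)$. For every $\alpha<1$,
\begin{equation}\label{EQ:inverse}
F(v,p,\kappa)\leq\alpha\quad\Longleftrightarrow\quad p_1\leq\alpha\ \text{ and }\ \kappa m_p(\alpha)\geq v.
\end{equation}
\end{itemize}
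\end{proposition}

We can now apply the definition of \cite{BT2025}.

\begin{definition}
Task $(p',\kappa')$ is \textbf{\textit{subjectively more complex}} than $(p,\kappa)$, written $(p',\kappa')\succeq_w(p,\kappa)$, if $F(v,p',\kappa')\leq F(v,p,\kappa)$ for all $v\geq w$.
\end{definition}

Let $\alpha_w:=F(w,p,\kappa)$ be the accuracy in the benchmark task $(p,\kappa)$ without extrinsic payment. By \eqref{EQ:inverse}, it is the smallest $\alpha\in[p_1,1)$ with $\kappa m_p(\alpha)\geq w$, and it equals $1$ if there is no such $\alpha$. In the latter case the task is \emph{trivial}: it is solved with certainty at every reward, and every task is weakly more complex. So only non-trivial benchmarks need to be considered.

For a separable cost and a difficulty ratio $r:=\kappa/\kappa'$, define for $\alpha\in[p_1,1)$
\begin{equation}\label{EQ:beta}
\beta(\alpha):=\sup\Bigl\{y\in(0,1):f'_-(y)\leq(1-r)f'_+(\alpha)+rf'_-\bigl(b_p(\alpha)\bigr)\Bigr\},
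\end{equation}
with $\sup\emptyset:=0$. The thresholds of a non-trivial benchmark are
\begin{equation}\label{EQ:thresholds}
T_k:=\inf_{\alpha\in[\alpha_w,1)}\bigl(\alpha+(k-1)\beta(\alpha)\bigr),\qquad k=1,\dots,n.
\end{equation}
They depend on the benchmark and on $\kappa'$, but not on $p'$.

\begin{theorem}\label{T:main}
Fix $n\geq2$ and $w\geq0$. For every non-trivial task $(p,\kappa)$ and every task $(p',\kappa')$, the following are equivalent:
\begin{itemize}
\item[(i)] $(p',\kappa')\succeq_w(p,\kappa)$.
\item[(ii)] $p'_1\leq\alpha_w$, and $\kappa'm_{p'}(\alpha)\geq\kappa m_p(\alpha)$ for all $\alpha\in[\alpha_w,1)$.
\end{itemize}
If $c$ is separable, they are also equivalent to:
\begin{itemize}
\item[(iii)] $P'_k\leq T_k$ for $k=1,\dots,n$.
\end{itemize}
If $c$ is separable and $p$ has full support, they are also equivalent to:
\begin{itemize}
\item[(iv)] $\kappa'\geq\kappa$, and $P'_k\leq T_k$ for $k=1,\dots,n-1$.
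\end{itemize}
\end{theorem}

The intuition for the separable case is as follows. At accuracy $\alpha$, the agent improves by moving probability from the strongest rivals to the leading answer. The less likely these rivals are, the more this costs. The number $\beta(\alpha)$ is the highest level of the rivals at which progress in the second task is at least as costly as in the benchmark. The rivals stay below this level exactly when, for each $k$, the $k$ most likely answers have prior probability at most $\alpha+(k-1)\beta(\alpha)$.

To recover the binary theorem, let $n=2$. Non-trivial tasks then have full support. In the notation of \cite{BT2025}, ex ante uncertainty is $\phi=2(1-p_1)$, and the information threshold is $\phi_w(\kappa)=2\bigl(1-F(w,(\frac12,\frac12),\kappa)\bigr)$. Since $K_p$ is a restriction of $K_{(1/2,1/2)}$, we have $T_1=\alpha_w=1-\frac12\min\{\phi,\phi_w(\kappa)\}$. Thus (iv) becomes $\kappa'\geq\kappa$ and $\phi'\geq\min\{\phi,\phi_w(\kappa)\}$, which is their Theorem 1.

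The threshold $T_1$ never depends on $\kappa'$. The intermediate thresholds, which exist only when $n\geq3$, can depend on it.

\begin{example}\label{EX:shannon}
Take the Shannon cost, $w=0$ and $p=(\frac12,\frac14,\frac14)$. Evaluating the thresholds by Theorem \ref{T:test}(a) below, we find that $(p',\kappa')\succeq_0(p,\kappa)$ if and only if
$$\kappa'\geq\kappa,\qquad p'_1\leq\tfrac12,\qquad p'_3\geq\tfrac12\bigl(1-2^{-\kappa/\kappa'}\bigr).$$
No amount of difficulty compensates for a better first guess. However, enough difficulty does compensate for having almost excluded the third answer (Figure \ref{FIG:example}).
\end{example}

\begin{figure}[h!]
\begin{center}
\begin{tikzpicture}[scale=12]
\fill[red!15] (0.375,0.25)--(0.5,0.25)--(0.5,0.1464)--(0.4268,0.1464)--cycle;
\fill[red!45] (0.3333,0.3333)--(0.5,0.25)--(0.375,0.25)--cycle;
\draw[->] (0.28,0)--(1.05,0) node[right] {\footnotesize $p'_1$};
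\draw[->] (0.28,0)--(0.28,0.38) node[left] {\footnotesize $p'_3$};
\draw[line width=0.8] (0.3333,0.3333)--(1,0)--(0.5,0)--cycle;
\draw[dashed] (0.5,0) node[below] {\footnotesize $1/2$}--(0.5,0.25)--(0.28,0.25) node[left] {\footnotesize $1/4$};
\draw (1,0) node[below] {\footnotesize $1$};
\fill (0.5,0.25) circle (0.005) node[above right] {\footnotesize $p$};
\end{tikzpicture}
\end{center}
\vspace{-1\baselineskip}
\caption{\footnotesize The large triangle is $\Delta^\downarrow$. In Example \ref{EX:shannon}, the dark region contains the priors that yield a more complex task when $\kappa'=\kappa$. The light region is added when $\kappa'=2\kappa$.}
\label{FIG:example}
\end{figure}

\begin{remark}
Without separability, there need not be any thresholds as in (iii). Take $c(q)=(\sum_iq_i^2)^8$, $p=(0.6,0.3,0.1)$ and $p'=(0.6,0.2,0.2)$. Then
$$m_p(0.6)=16\,(0.46)^7(0.3)>16\,(0.44)^7(0.4)=m_{p'}(0.6),$$
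so $(p',\kappa)\nsucceq_0(p,\kappa)$ by (ii). Yet $(p,\kappa)\succeq_0(p,\kappa)$, and $p'$ meets every upper bound on partial sums that $p$ meets.
\end{remark}

\section{Properties of the subjective complexity order}\label{S:properties}

We first isolate the role of ex ante uncertainty. We also identify the comparisons on which all agents with separable costs agree. These are the ones available to an analyst who observes neither $w$ nor $f$.

\begin{proposition}\label{P:majorization}
The following hold:
\begin{itemize}
\item[(a)] Let $c$ be separable and $(p,\kappa)$ non-trivial. Then $(p',\kappa)\succeq_w(p,\kappa)$ if and only if $q_p(\alpha_w)$ majorizes $p'$.
\item[(b)] Let $p_1<1$. Then $(p',\kappa')\succeq_w(p,\kappa)$ for every $w\geq0$ and every separable $c$ if and only if $\kappa'\geq\kappa$ and $p$ majorizes $p'$.
\end{itemize}
\end{proposition}

Thus, at equal difficulty, what matters about the benchmark is the uncertainty that remains after the agent has learned whatever she would learn without payment. For $w=0$, the order at equal difficulty is reverse majorization, whichever separable cost she has.

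Next, consider the role of difficulty. If $p$ and $p'$ have supports of the same size, then $q_p(\alpha)=q_{p'}(\alpha)$ for $\alpha$ near $1$. Theorem \ref{T:main}(ii) then implies $\kappa'\geq\kappa$ for every $c$, as in the binary case. Otherwise, the conclusion depends on the cost.

\begin{proposition}\label{P:difficulty}
Let $c$ be the Tsallis cost of index $\sigma$, let $(p,\kappa)$ be non-trivial, and let $d$ and $d'$ be the sizes of the supports of $p$ and $p'$.
\begin{itemize}
\item[(a)] If $\sigma\geq1$, then $(p',\kappa')\succeq_w(p,\kappa)$ implies $\kappa'\geq\kappa$.
\item[(b)] If $\sigma<1$, then $(p',\kappa')\succeq_w(p,\kappa)$ implies $\kappa'(d'-1)^{1-\sigma}\geq\kappa(d-1)^{1-\sigma}$. The converse holds when $d'\geq d$ and both priors are uniform on their supports.
\end{itemize}
\end{proposition}

For instance, if $\sigma=\frac12$, a question with five equally likely answers is more complex than a question with two equally likely answers that is twice as difficult.

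For $n=2$, \cite{BT2025} observe that the indices $\kappa$ and $\min\{\phi,\phi_w(\kappa)\}$ represent the order on non-trivial tasks, in the sense of \cite{Ok2002}. Since Theorem \ref{T:main}(iv) consists of $n$ inequalities, one might expect $n$ indices to be enough in general. In fact, no finite number is.

\begin{theorem}\label{T:dimension}
Let $n\geq3$ and $w\geq0$. Suppose that $c$ is separable, or that it is differentiable on the relative interior of $\Delta$. Then there is no finite family $\boldsymbol{u}_1,\dots,\boldsymbol{u}_D$ of real functions on the non-trivial full-support tasks such that, for all such tasks,
$$(p',\kappa')\succeq_w(p,\kappa)\quad\Longleftrightarrow\quad\boldsymbol{u}_j(p',\kappa')\geq\boldsymbol{u}_j(p,\kappa)\ \text{ for }j=1,\dots,D.$$
\end{theorem}

No regularity is imposed on the indices. A task with three answers is described by three numbers, and yet every finite list of indices either misses a comparison or asserts a false one.

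\section{Subjective complexity and elicitation}\label{S:elicitation}

The definition of $\succeq_w$ involves a continuum of rewards, whereas an experiment can use only finitely many. Suppose that the analyst knows which task is weakly harder, and can tailor the rewards to the benchmark.

\begin{definition}
A set $V\subseteq[w,\infty)$ is \textbf{\textit{sufficient}} for $(p,\kappa)$ if, for every task $(p',\kappa')$ with $\kappa'\geq\kappa$,
$$F(v,p',\kappa')\leq F(v,p,\kappa)\ \text{ for all }v\in V\quad\Longrightarrow\quad(p',\kappa')\succeq_w(p,\kappa).$$
\end{definition}

The natural candidates are the rewards at which a new answer joins the strongest rivals in the benchmark task. For a non-trivial full-support task, let
$$a_j:=\max\{\alpha_w,\,P_j-(j-1)p_{j+1}\},\qquad v_j:=\kappa m_p(a_j),\qquad j=1,\dots,n-1.$$
For the Tsallis cost of index $\sigma$ and for $r\in[0,1]$, define the power mean
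$$M_r(a,b):=\bigl((1-r)a^{\sigma-1}+rb^{\sigma-1}\bigr)^{1/(\sigma-1)},$$
with $M_r(a,b):=a^{1-r}b^r$ if $\sigma=1$.

\begin{theorem}\label{T:test}
Let $c$ be the Tsallis cost of index $\sigma>0$, and fix $w\geq0$.
\begin{itemize}
\item[(a)] Suppose that $\sigma\leq2$ or $n\leq3$, and let $(p,\kappa)$ be a non-trivial full-support task. Then $\{v_1,\dots,v_{n-1}\}$ is sufficient for $(p,\kappa)$. Moreover, $(p',\kappa')\succeq_w(p,\kappa)$ if and only if $\kappa'\geq\kappa$ and
\begin{equation}\label{EQ:closed}
P'_k\leq a_j+(k-1)\,M_{\kappa/\kappa'}\bigl(a_j,b_p(a_j)\bigr)\qquad\text{for }j,k=1,\dots,n-1.
\end{equation}
\item[(b)] If $\sigma>2$ and $n\geq4$, some non-trivial full-support task has no finite sufficient set.
\item[(c)] If $\sigma=1$, then for every $n\geq2$ some non-trivial full-support task has no sufficient set with fewer than $n-1$ elements.
\end{itemize}
\end{theorem}

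The quadratic cost is the dividing case because the power mean is concave for $\sigma\leq2$ and convex for $\sigma\geq2$. Under concavity, a ranking that holds at two consecutive rewards $v_j$ and $v_{j+1}$ also holds between them. For $\sigma>2$ and $n\geq4$, the ranking can fail in between, at a location that moves with the difficulty of the other task.

\appendix
\numberwithin{equation}{section}
\renewcommand{\thelemma}{\Alph{section}\arabic{lemma}}

\section{Proofs}

We use the theorem of \cite{Rado1952}: if $z,z'\in\Delta^\downarrow$ and $z$ majorizes $z'$, then $z'$ is a convex combination of permutations of $z$. In that case $c(z')\leq c(z)$, by convexity and symmetry.

We also record a property of $b_p$. For $y\geq0$, we have
$$\sum_{i\geq2}\min\{p_i,y\}=\min_{1\leq k\leq n}\bigl((k-1)y+1-P_k\bigr).$$
For $\alpha\leq1$, the left-hand side is at least $1-\alpha$ exactly when $p_1\leq\alpha$ and $b_p(\alpha)\leq y$. Therefore
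\begin{equation}\label{EQ:level}
p_1\leq\alpha\ \text{ and }\ b_p(\alpha)\leq y\quad\Longleftrightarrow\quad P_k\leq\alpha+(k-1)y\ \text{ for }k=1,\dots,n.
\end{equation}
In particular, $b_p(\alpha)=\max_{k\geq2}(P_k-\alpha)/(k-1)$, which is continuous and convex, and is positive for $\alpha<1$. If the support of $p$ has size $d\geq2$, then $b_p(\alpha)=(1-\alpha)/(d-1)$ for $\alpha\geq1-(d-1)p_d$.

\begin{proof}[\textbf{\textup{Proof of Proposition \ref{P:accuracy}}}]
The case $p_1=1$ is immediate, so let $p_1<1$. We first show that
\begin{equation}\label{EQ:minimal}
K_p(\alpha)=\min\bigl\{c(z):z\in\Delta^\downarrow,\ z\text{ majorizes }p,\ z_1\geq\alpha\bigr\}.
\end{equation}
Write $q=q_p(\alpha)\in\Delta^\downarrow$ and $b=b_p(\alpha)$, and let $\ell\geq2$ be the largest index with $p_\ell\geq b$. Then $Q_k=\alpha+(k-1)b$ for $k\leq\ell$, and $Q_k=P_k$ for $k\geq\ell$. By \eqref{EQ:level}, $q$ majorizes $p$, so it is feasible in \eqref{EQ:minimal}. Any feasible $z$ satisfies $Z_k\geq Q_k$ for $k=1$ and for $k\geq\ell$. The same holds for $1<k<\ell$, since $Z_k$ is concave in $k$ and $Q_k$ is affine on $\{1,\dots,\ell\}$. Hence $z$ majorizes $q$, and $c(z)\geq c(q)$.

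\medskip\noindent (a) The function $K_p$ is continuous by \eqref{EQ:path} and nondecreasing by \eqref{EQ:minimal}. A mixture of $q_p(\alpha)$ and $q_p(\tilde\alpha)$ is feasible in \eqref{EQ:minimal} for the same mixture of $\alpha$ and $\tilde\alpha$. So $K_p$ inherits strict convexity from $c$. This gives the stated properties of $m_p$. For $\alpha<1$ and small $\varepsilon>0$, the belief $q_p(\alpha+\varepsilon)$ is obtained from $q_p(\alpha)$ by adding $\varepsilon$ to the first coordinate and subtracting $\varepsilon/(\ell-1)$ from coordinates $2,\dots,\ell$, all of which equal $b$. The formula for separable costs follows.

\medskip\noindent (b) Take a signal $\pi$ with accuracy $\alpha$. Let $z:=\mathbb{E}_\pi(q^\downarrow)$, where $q^\downarrow$ is the decreasing rearrangement of the posterior $q$. Then $z\in\Delta^\downarrow$, $z_1=\alpha$, and $Z_k\geq\mathbb{E}_\pi(q_1+\dots+q_k)=P_k$ for all $k$. In particular $\alpha\geq p_1$. Symmetry, Jensen's inequality and \eqref{EQ:minimal} give $\mathbb{E}_\pi(c(q))\geq c(z)\geq K_p(\alpha)$.

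Conversely, for each $\alpha\in[p_1,1]$, Rado's theorem gives a signal supported on permutations of $q_p(\alpha)$. It has accuracy $\alpha$ and satisfies $\mathbb{E}_\pi(c(q))=K_p(\alpha)$. Thus optimal signals exist, and their accuracy is the unique maximizer of the continuous, strictly concave function $v\alpha-\kappa K_p(\alpha)$ on $[p_1,1]$. This maximizer is at most $\alpha<1$ if and only if $\alpha\geq p_1$ and the right derivative at $\alpha$ is nonpositive, which is \eqref{EQ:inverse}.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem \ref{T:main}}}]
$(i)\Rightarrow(ii)$: Take $\alpha\in[\alpha_w,1)$ and set $v:=\kappa m_p(\alpha)$. By \eqref{EQ:inverse}, $v\geq w$ and $F(v,p,\kappa)\leq\alpha$. Hence $F(v,p',\kappa')\leq\alpha$. Applying \eqref{EQ:inverse} again gives $p'_1\leq\alpha$ and $\kappa'm_{p'}(\alpha)\geq\kappa m_p(\alpha)$.

\medskip\noindent $(ii)\Rightarrow(i)$: Take $v\geq w$ and set $\alpha:=F(v,p,\kappa)$. If $\alpha=1$, there is nothing to prove. Otherwise $\kappa m_p(\alpha)\geq v\geq w$, so $\alpha\geq\alpha_w$. Then $p'_1\leq\alpha$ and $\kappa'm_{p'}(\alpha)\geq v$, and therefore $F(v,p',\kappa')\leq\alpha$.

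\medskip\noindent $(ii)\Leftrightarrow(iii)$: Let $c$ be separable. For $\alpha\in[p_1,1)$, write
$$h_k(\alpha):=\alpha+(k-1)\beta(\alpha).$$
The bound on $f'_-(y)$ in \eqref{EQ:beta} equals $f'_+(\alpha)-rm_p(\alpha)$. Since $f'_-$ is strictly increasing and left-continuous, for every $y\in(0,1)$ we have
\begin{equation}\label{EQ:galois}
y\leq\beta(\alpha)\quad\Longleftrightarrow\quad f'_+(\alpha)-f'_-(y)\geq rm_p(\alpha).
\end{equation}
When $p'_1\leq\alpha$, we can take $y=b_{p'}(\alpha)$, and we find that $\kappa'm_{p'}(\alpha)\geq\kappa m_p(\alpha)$ if and only if $b_{p'}(\alpha)\leq\beta(\alpha)$. Applying \eqref{EQ:level} to $p'$ yields
\begin{equation}\label{EQ:pointwise}
p'_1\leq\alpha\ \text{ and }\ \kappa'm_{p'}(\alpha)\geq\kappa m_p(\alpha)\quad\Longleftrightarrow\quad P'_k\leq h_k(\alpha)\ \text{ for }k=1,\dots,n.
\end{equation}
Requiring this for all $\alpha\in[\alpha_w,1)$ gives (ii) on the left and (iii) on the right.

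\medskip\noindent $(iii)\Leftrightarrow(iv)$: First let $r\leq1$. The right-hand side of \eqref{EQ:galois} holds for $y=b_p(\alpha)$ and fails for $y>\alpha$. Together with \eqref{EQ:level}, this shows that, whatever the support of $p$,
\begin{equation}\label{EQ:bounds}
r\leq1\quad\Longrightarrow\quad b_p(\alpha)\leq\beta(\alpha)\leq\alpha\ \text{ and }\ h_k(\alpha)\geq P_k\ \text{ for }k=1,\dots,n.
\end{equation}
In particular $T_n\geq1$. Now let $r>1$, and let $p$ have full support. For $\alpha$ near $1$, we have $b_p(\alpha)=(1-\alpha)/(n-1)$ and $m_p(\alpha)>0$. Then \eqref{EQ:galois} gives $\beta(\alpha)<b_p(\alpha)$, so $T_n\leq h_n(\alpha)<1$. Since $P'_n=1$, the inequality $P'_n\leq T_n$ is equivalent to $\kappa'\geq\kappa$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Proposition \ref{P:majorization}}}]
(a) Let $q:=q_p(\alpha_w)$. Since $r=1$, we have $\beta=b_p$. Also $b_p=b_q$ on $[\alpha_w,1]$, because $\min\{p_i,y\}=\min\{q_i,y\}$ for $i\geq2$ and $y\leq b_p(\alpha_w)$. By continuity, $T_k$ is the minimum of $\alpha+(k-1)b_q(\alpha)$ over $[q_1,1]$. This expression is at least $Q_k$ by \eqref{EQ:level}. It equals $Q_k$ at $\alpha=Q_k-(k-1)q_k$, where $b_q(\alpha)=q_k$ if $k\geq2$. So $T_k=Q_k$, and Theorem \ref{T:main}(iii) applies.

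\medskip\noindent (b) Sufficiency is immediate for a trivial benchmark, and otherwise follows from \eqref{EQ:bounds} and Theorem \ref{T:main}(iii). For necessity take $w=0$, so that $\alpha_w=p_1<1$ for every cost. Theorem \ref{T:main}(ii) gives $p'_1\leq p_1$. With $f(y)=y^2$, both $m_p(\alpha)$ and $m_{p'}(\alpha)$ tend to $2$ as $\alpha\to1$, so $\kappa'\geq\kappa$.

Now fix $k\geq2$. If $p_k=0$, then $P'_k\leq1=P_k$. Otherwise let $\alpha:=P_k-(k-1)p_k\in[p_1,1)$, so that $b_p(\alpha)=p_k$, and take
$$f(y):=y^2+\tfrac2r\max\{y-p_k,0\}.$$
The bound in \eqref{EQ:beta} is $(1-r)(2\alpha+2/r)+2rp_k\leq2/r$, whereas $f'_-(y)>2/r$ for $y>p_k$. Hence $\beta(\alpha)\leq p_k$, and $P'_k\leq h_k(\alpha)\leq P_k$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Proposition \ref{P:difficulty}}}]
We have $m_p(\alpha)=\frac{\sigma}{\sigma-1}\bigl(\alpha^{\sigma-1}-b_p(\alpha)^{\sigma-1}\bigr)$ if $\sigma\neq1$, and $m_p(\alpha)=\ln\bigl(\alpha/b_p(\alpha)\bigr)$ if $\sigma=1$. Suppose that $(p',\kappa')\succeq_w(p,\kappa)$. Then $p_1,p'_1\leq\alpha_w<1$, so $d,d'\geq2$. For $\alpha$ near $1$,
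\begin{equation}\label{EQ:tail}
b_p(\alpha)=\frac{1-\alpha}{d-1},\qquad b_{p'}(\alpha)=\frac{1-\alpha}{d'-1}.
\end{equation}
As $\alpha\to1$, the ratio $m_{p'}/m_p$ therefore tends to $1$ if $\sigma\geq1$, and to $\rho:=\bigl(\frac{d'-1}{d-1}\bigr)^{1-\sigma}$ if $\sigma<1$. Both necessary conditions follow from Theorem \ref{T:main}(ii).

For the converse in (b), note that $p'_1\leq p_1\leq\alpha_w$, that $\rho\geq1$, and that \eqref{EQ:tail} holds on all of $[p_1,1)$. On this interval,
$$m_{p'}(\alpha)=\tfrac{\sigma}{1-\sigma}\bigl(\rho\,b_p(\alpha)^{\sigma-1}-\alpha^{\sigma-1}\bigr)\geq\rho\,m_p(\alpha).$$
Hence $\kappa'\rho\geq\kappa$ implies Theorem \ref{T:main}(ii).
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem \ref{T:dimension}}}]
For every $N$, we construct non-trivial full-support tasks $A_1,\dots,A_N$ and $B_1,\dots,B_N$ such that
\begin{equation}\label{EQ:standard}
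B_i\succeq_wA_j\quad\Longleftrightarrow\quad i\neq j.
\end{equation}

\noindent\textsc{Step 1:} We claim that if $p,p'$ have full support and $p'_1<p_1$, then $(p',\kappa')\succeq_0(p,\kappa)$ whenever $\kappa'/\kappa$ is large enough. Indeed, $m_p/m_{p'}$ equals $1$ on some interval $[\bar\alpha,1)$ with $\bar\alpha>p_1$. On $[p_1,\bar\alpha]$, it is at most $m_p(\bar\alpha)/m_{p'}(p_1)$, and $m_{p'}(p_1)>0$ because $p_1>p'_1$. So the ratio is bounded, and Theorem \ref{T:main}(ii) applies.

\medskip\noindent\textsc{Step 2:} For $x\in(\frac1n,\frac12)$, consider the full-support priors
$$\bar p(x):=\Bigl(x,\frac{1-x}{n-1},\dots,\frac{1-x}{n-1}\Bigr),\qquad\hat p(x):=\Bigl(x,x,\frac{1-2x}{n-2},\dots,\frac{1-2x}{n-2}\Bigr).$$
Let $\bar m$ be the function $m_p$ of the uniform prior. Then $m_{\bar p(x)}=\bar m$ on $[x,1)$, and $\bar m(x)>0$.

The set $E:=\{x:m_{\hat p(x)}(x)=0\}$ is dense in $(\frac1n,\frac12)$. To see this, note that $m_{\hat p(x)}(x)$ is the right derivative at $0$ of the even function $\varepsilon\mapsto c\bigl(\hat p(x)+\varepsilon(1,-1,0,\dots,0)\bigr)$. It vanishes whenever this function is differentiable at $0$. That is the case for all $x$ if $c$ is differentiable, and for all but countably many $x$ if $c$ is separable.

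\medskip\noindent\textsc{Step 3:} We obtain \eqref{EQ:standard} for $w=0$ by induction. The tasks have the form $A_i=(\bar p(y_i),\mu_i)$ and $B_i=(\hat p(x_i),\lambda_i)$, where
$$\tfrac1n=:x_0<x_1<\dots<x_N<y_N<\dots<y_1<y_0:=\tfrac12.$$
Suppose that the first $N-1$ pairs have been chosen. Pick $x_N\in E\cap(x_{N-1},y_{N-1})$. By Step 1, we can take $\lambda_N$ so large that $B_N\succeq_0A_i$ for all $i<N$. Again by Step 1, we can take $\mu_N>0$ so small that $B_i\succeq_0(\bar p(x_N),\mu_N)$ for all $i<N$. Since $m_{\hat p(x_N)}(x_N)=0<\bar m(x_N)$, right-continuity gives some $y_N\in(x_N,y_{N-1})$ with
\begin{equation}\label{EQ:violation}
\lambda_N\,m_{\hat p(x_N)}(y_N)<\mu_N\,\bar m(y_N).
\end{equation}
By Theorem \ref{T:main}(ii), $B_N\nsucceq_0A_N$ and $(\bar p(x_N),\mu_N)\succeq_0A_N$. Transitivity gives $B_i\succeq_0A_N$ for all $i<N$.

\medskip\noindent\textsc{Step 4:} For general $w$, multiply all $2N$ difficulties by a common factor $L$. This preserves $\succeq_0$, which is contained in $\succeq_w$. As $m_{\hat p(x_i)}(y_i)>0$, we can take $L$ so large that $L\lambda_im_{\hat p(x_i)}(y_i)\geq w$ for all $i$. Then each $B_i$ is non-trivial. By \eqref{EQ:violation} for the $i$-th pair, $A_i$ has $\alpha_w=y_i<1$, and Theorem \ref{T:main}(ii) fails for this pair at $\alpha=y_i$. This proves \eqref{EQ:standard}.

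\medskip\noindent\textsc{Step 5:} Suppose that $D$ functions represent the order, and take $N>D$. For each $i$, one of them is strictly smaller at $B_i$ than at $A_i$. Some function $\boldsymbol{u}$ must serve two indices $i\neq j$. Then
$$\boldsymbol{u}(B_i)<\boldsymbol{u}(A_i)\leq\boldsymbol{u}(B_j)<\boldsymbol{u}(A_j)\leq\boldsymbol{u}(B_i),$$
a contradiction.
\end{proof}

The lower bounds in Theorem \ref{T:test} rest on the following lemma.

\begin{lemma}\label{L:necessary}
Let $c$ be separable, and let $V$ be a finite sufficient set for a non-trivial task $(p,\kappa)$. Suppose that, for some $r\in(0,1]$ and $1\leq k\leq n-1$, the function $h_k$ has a unique minimizer $\alpha^*$ on $[\alpha_w,1)$, and $h_k(\alpha^*)<1$. Then $F(v,p,\kappa)=\alpha^*$ for some $v\in V$.
\end{lemma}

\begin{proof}
Suppose not, and let $S:=\{F(v,p,\kappa):v\in V\}\setminus\{1\}$. This is a finite subset of $[\alpha_w,1)$ that does not contain $\alpha^*$. So there is $t\in(T_k,1)$ with $t\leq h_k(\alpha)$ for all $\alpha\in S$. Let $\kappa':=\kappa/r$, and let $p'$ have $k$ coordinates equal to $t/k$, followed by $n-k$ coordinates equal to $(1-t)/(n-k)$. By \eqref{EQ:bounds}, $t>T_k\geq P_k\geq k/n$, so $p'\in\Delta^\downarrow$.

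Take $v\in V$ with $\alpha:=F(v,p,\kappa)<1$. The affine function $i\mapsto\alpha+(i-1)\beta(\alpha)$ is at least $t$ at $i=k$. By \eqref{EQ:bounds}, it is at least $0$ at $i=0$ and at least $1$ at $i=n$. The partial sums of $p'$ interpolate linearly between $(0,0)$, $(k,t)$ and $(n,1)$, so $P'_i\leq h_i(\alpha)$ for all $i$. By \eqref{EQ:pointwise} and \eqref{EQ:inverse}, $F(v,p',\kappa')\leq\alpha$.

Thus $F(v,p',\kappa')\leq F(v,p,\kappa)$ for all $v\in V$. But $P'_k=t>T_k$, so $(p',\kappa')\nsucceq_w(p,\kappa)$. This contradicts sufficiency.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem \ref{T:test}}}]
For $r\in(0,1]$, equation \eqref{EQ:beta} gives $\beta(\alpha)=M_r(\alpha,b_p(\alpha))$. We use standard properties of power means on the positive quadrant. The function $M_r$ is nondecreasing in both arguments, concave if $\sigma\leq2$, and convex if $\sigma\geq2$. If $\sigma\neq2$ and $0<r<1$, the concavity or convexity is strict along every line that misses the origin.

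Put $a_n:=1$. Then $\alpha_w=a_1\leq\dots\leq a_{n-1}<a_n$. By the definition of $b_p$, whenever $a_j<a_{j+1}$,
\begin{equation}\label{EQ:pieces}
b_p(\alpha)=(P_{j+1}-\alpha)/j\qquad\text{for }\alpha\in[a_j,a_{j+1}].
\end{equation}

\noindent (a) By Theorem \ref{T:main}(iv), we may assume that $\kappa'\geq\kappa$. We claim that
\begin{equation}\label{EQ:finite}
T_k\geq\min\{1,h_k(a_1),\dots,h_k(a_{n-1})\}\qquad\text{for }k=1,\dots,n-1.
\end{equation}
If $\sigma\leq2$, then $h_k$ is concave on each $[a_j,a_{j+1}]\setminus\{1\}$ by \eqref{EQ:pieces}. Also $\liminf_{\alpha\to1}h_k(\alpha)\geq1$, because $h_k(\alpha)\geq\alpha$. This proves \eqref{EQ:finite}.

If $\sigma>2$ and $n\leq3$, only $h_1$ and $h_2$ are involved. The function $h_1(\alpha)=\alpha$ is increasing. For $0<b\leq a$, we have $\partial M_r/\partial b=r(b/M_r)^{\sigma-2}\in[0,1]$, and the slopes of $b_p$ lie in $[-1,0]$. Hence $h_2$ is nondecreasing as well. So $T_k=h_k(a_1)$, and \eqref{EQ:finite} holds again.

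Condition \eqref{EQ:closed} says that $P'_k\leq h_k(a_j)$ for all $j,k\leq n-1$. By \eqref{EQ:finite} and Theorem \ref{T:main}(iv), it is equivalent to $(p',\kappa')\succeq_w(p,\kappa)$. Finally, $v_j\geq w$ and $F(v_j,p,\kappa)=a_j$, by \eqref{EQ:inverse} and the strict monotonicity of $m_p$. If $F(v_j,p',\kappa')\leq a_j$ for all $j$, then \eqref{EQ:inverse} and \eqref{EQ:pointwise} give \eqref{EQ:closed}. So $\{v_1,\dots,v_{n-1}\}$ is sufficient.

\medskip\noindent (b) Take
$$p:=\Bigl(\frac3{10},\frac3{10},\frac{2}{5(n-2)},\dots,\frac{2}{5(n-2)}\Bigr),$$
and take $\kappa$ with $\kappa m_p(\frac13)\geq w$, so that $\alpha_w\leq\frac13$. Since $n\geq4$, we have $b_p(\alpha)=\frac35-\alpha$ on $[\frac3{10},\frac25]$. For $r\in(0,1)$, the function $h_3$ is convex on $[p_1,1)$, because $b_p$ is convex and $M_r$ is convex and nondecreasing. It is strictly convex on $[\frac3{10},\frac25]$.

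Fix any $\alpha^*\in(\frac13,\frac25)$, and let $b^*:=\frac35-\alpha^*$. Then
$$h_3'(\alpha^*)=1+2M_r(\alpha^*,b^*)^{2-\sigma}\bigl((1-r)(\alpha^*)^{\sigma-2}-r(b^*)^{\sigma-2}\bigr).$$
This expression is continuous in $r\in[0,1]$, equals $3$ at $r=0$, and equals $-1$ at $r=1$. Hence it vanishes for some $r\in(0,1)$. For this $r$, the point $\alpha^*$ is the unique minimizer of $h_3$, and $h_3(\alpha^*)<h_3(\frac3{10})=\frac9{10}$. By Lemma \ref{L:necessary}, a finite sufficient set would have to induce every accuracy in $(\frac13,\frac25)$, which is impossible.

\medskip\noindent (c) Take $p_1>\dots>p_n>0$ with $p_1\geq\frac9{10}$, and $\kappa$ with $\kappa\ln(p_1/p_2)\geq w$. Then $\alpha_w=p_1$ and $a_1<\dots<a_n$. By Lemma \ref{L:necessary}, it is enough to show that, for each $k\leq n-1$ and a suitable $r$, the point $a_k$ is the unique minimizer of
$$h_k(\alpha)=\alpha+(k-1)\alpha^{1-r}b_p(\alpha)^r$$
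on $[p_1,1]$, with a value below $1$. This is clear for $k=1$, so let $k\geq2$.

For $r=1$, the slope of $h_k$ on $[a_j,a_{j+1}]$ is $1-(k-1)/j$. So $h_k$ attains its minimum $P_k<1$ exactly on $[a_{k-1},a_k]$. For $r\in(0,1)$, it is continuous and strictly concave on each $[a_j,a_{j+1}]$, so its minimizers lie in $\{a_1,\dots,a_n\}$. By continuity in $r$, for $r<1$ close to $1$ they lie in $\{a_{k-1},a_k\}$, and the minimum is below $1$.

On $[a_{k-1},a_k]$, write $b=b_p(\alpha)$, so that $\alpha=P_k-(k-1)b$. As $r\to1$,
$$h_k(\alpha)=P_k+(1-r)(k-1)\,b\ln(\alpha/b)+o(1-r).$$
Since $\alpha\geq\frac9{10}$ and $(k-1)b\leq\frac1{10}$, the derivative of $b\ln(\alpha/b)$ with respect to $b$ along this segment is
$$\ln\frac\alpha b-1-\frac{(k-1)b}{\alpha}\geq\ln9-\frac{10}9>0.$$
Because $b_p(a_k)<b_p(a_{k-1})$, we obtain $h_k(a_k)<h_k(a_{k-1})$ for $r<1$ close to $1$.
\end{proof}

\begin{thebibliography}{}

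\bibitem[Bronnikov and Tsakas, 2025]{BT2025}
Bronnikov, E. and Tsakas, E. (2025).
\newblock A robust measure of complexity.
\newblock arXiv:2501.09139.

\bibitem[Caplin et~al., 2019]{CDL2019}
Caplin, A., Dean, M., and Leahy, J. (2019).
\newblock Rational inattention, optimal consideration sets, and stochastic choice.
\newblock {\em Review of Economic Studies}, 86:1061--1094.

\bibitem[Caplin et~al., 2022]{CDL2022}
Caplin, A., Dean, M., and Leahy, J. (2022).
\newblock Rationally inattentive behavior: Characterizing and generalizing {Shannon} entropy.
\newblock {\em Journal of Political Economy}, 130:1676--1715.

\bibitem[Chambers et~al., 2026]{Chambers2026}
Chambers, C., Masatlioglu, Y., Natenzon, P., and Raymond, C. (2026).
\newblock Measuring choice difficulty.
\newblock arXiv:2604.26761.

\bibitem[Dewan and Neligh, 2020]{DewanNeligh2020}
Dewan, A. and Neligh, N. (2020).
\newblock Estimating information cost functions in models of rational inattention.
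\newblock {\em Journal of Economic Theory}, 187:105011.

\bibitem[Dushnik and Miller, 1941]{DushnikMiller1941}
Dushnik, B. and Miller, E. (1941).
\newblock Partially ordered sets.
\newblock {\em American Journal of Mathematics}, 63:600--610.

\bibitem[Enke and Graeber, 2023]{EnkeGraeber2023}
Enke, B. and Graeber, T. (2023).
\newblock Cognitive uncertainty.
\newblock {\em Quarterly Journal of Economics}, 138:2021--2067.

\bibitem[Erokhin, 1958]{Erokhin1958}
Erokhin, V. (1958).
\newblock $\varepsilon$-entropy of a discrete random variable.
\newblock {\em Theory of Probability and Its Applications}, 3:97--100.

\bibitem[Gon\c{c}alves, 2024]{Goncalves2024}
Gon\c{c}alves, D. (2024).
\newblock Speed, accuracy, and complexity.
\newblock {\em Working Paper}.

\bibitem[Ho and Verd\'u, 2010]{HoVerdu2010}
Ho, S.-W. and Verd\'u, S. (2010).
\newblock On the interplay between conditional entropy and error probability.
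\newblock {\em IEEE Transactions on Information Theory}, 56:5930--5942.

\bibitem[Kamenica and Gentzkow, 2011]{KG2011}
Kamenica, E. and Gentzkow, M. (2011).
\newblock Bayesian persuasion.
\newblock {\em American Economic Review}, 101:2590--2615.

\bibitem[Ok, 2002]{Ok2002}
Ok, E. (2002).
\newblock Utility representation of an incomplete preference relation.
\newblock {\em Journal of Economic Theory}, 104:429--449.

\bibitem[Oprea, 2020]{Oprea2020}
Oprea, R. (2020).
\newblock What makes a rule complex?
\newblock {\em American Economic Review}, 110:3913--3951.

\bibitem[Rado, 1952]{Rado1952}
Rado, R. (1952).
\newblock An inequality.
\newblock {\em Journal of the London Mathematical Society}, 27:1--6.

\bibitem[Sakai, 2020]{Sakai2020}
Sakai, Y. (2020).
\newblock Generalizations of {Fano's} inequality for conditional information measures via majorization theory.
\newblock {\em Entropy}, 22:288.

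\end{thebibliography}

\end{document}
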